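# The Critical Density for Discrete Masses in Embedding Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to build a kernel on biological sequences is to embed them in $\mathbb R^D$ and apply a standard kernel there. The result has *discrete masses* when a Gaussian process built on it stays uncertain about each sequence until that sequence is measured. Jorgensen and Tian asked which subsets of $\mathbb R^D$ have this property. Amin, Weinstein and Marks proposed that they are the sets without accumulation points. We show that this criterion fails for the Gaussian and inverse multiquadric kernels, and we find the criterion that replaces it for generic sets.

Take any sequence of points tending to infinity, and move each by independent noise, which may be polynomially small. Density then decides the question, in every dimension. For the Gaussian kernel of bandwidth $\ell$, the critical density at $x$ is exactly $\omega_D(|x|/2\pi\ell^2)^D$, where $\omega_D$ is the volume of the unit ball. For a band-limited kernel it is the Nyquist density, whatever the shape of the spectrum. For the inverse multiquadric kernel, the critical number of points within radius $R$ is $e^{(\pi D/\ell+o(1))R}$. Below the threshold, the kernel has discrete masses almost surely. Above it, the process is determined everywhere by its values at the points outside any bounded set. The main tool is a proof that perturbed point sets sample and interpolate trigonometric polynomials at the Nyquist rate, with subexponential loss.

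## 1 Introduction

A laboratory predicts the activity of an enzyme from its sequence. It passes each sequence through a pretrained network, which returns a point of $\mathbb R^D$, and fits a Gaussian process on these points. One enzyme is never assayed, while more and more of the others are. Does the error bar on that enzyme stay open?

It should. A single substitution can abolish activity, and measurements of other sequences cannot rule this out. The error bar stays open for every sequence exactly when the kernel has discrete masses, meaning that its Hilbert space contains the indicator function of each sequence. Amin, Weinstein and Marks (2023) based their theory of reliable sequence kernels on this property.

For kernels built from embeddings, their theory runs into a question of Jorgensen and Tian (2016, Question 6.13; 2017, Question 3.2): given a kernel on $\mathbb R^D$, on which countable sets does it have discrete masses? Amin et al. (2023, Section 10.2) state that for a translation invariant kernel with positive Fourier transform, it is enough that the set have no accumulation points. This is true for Matérn kernels. It is false for the Gaussian kernel, and for the inverse multiquadric kernel used in their experiments. The Hilbert spaces of these two kernels consist of analytic functions, which cannot have too many zeros.

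In one dimension, classical theorems say how many zeros are too many. In higher dimensions zeros form hypersurfaces, and no count of points can settle the question for every set. There are sparse sets without discrete masses and extremely crowded sets with them.

We show that these exceptions disappear under a small amount of noise. What remains is a sharp transition.

| Kernel on $\mathbb R^D$ | Critical number of points within radius $R$ |
|---|---|
| Band-limited to $\Omega$ | $\omega_D\,\mathrm{vol}(\Omega)\,(R/2\pi)^D$ |
| Gaussian, bandwidth $\ell$ | $\dfrac{(R/\ell)^{2D}}{2^{D+1}\,\Gamma(D/2+1)^2}$ |
| Spectral density $\exp(-\lvert\xi\rvert^p)$, $p>1$ | $R^{Dp/(p-1)+o(1)}$ |
| Inverse multiquadric, bandwidth $\ell$ | $e^{(\pi D/\ell+o(1))R}$ |
| Matérn | no limit |

The exact constants in the first two rows concern evenly spread points, such as a Poisson process. The other rows need no assumption on how the points were arranged before the noise was added, so they apply to learned representations.

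The proofs rest on one local fact. Take a space of trigonometric polynomials of degree about $n$, in any number of variables. Perturbed, evenly spread points determine its members if they slightly outnumber its dimension, and they admit interpolation if they fall slightly short. In both cases the loss is only $e^{o(n)}$, which analytic kernels can absorb.

Section 2 fixes notation, Section 3 works through examples, and Section 4 discusses earlier work. Section 5 states the main theorems, and Section 6 proves the local results. Sections 7, 8 and 9 treat Gaussian, band-limited and other kernels. Section 10 returns to sequences, and Section 11 discusses what remains open.

## 2 Notation

We write $S$ for the set of finite sequences over an alphabet $\mathcal B$ with $|\mathcal B|\ge2$. The ball of radius $r$ about $x$ is $B(x,r)$, and $\omega_D$ is the volume of $B(0,1)$. For a set $E$, $|E|$ is its cardinality if $E$ is finite and its volume otherwise. Points of $\mathbb C^D$ are written $z=x+iy$, and $z\cdot w=\sum_i z_iw_i$ has no conjugation. We set $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ may change from line to line.

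Our kernels have the form $k(x,x')=\int e^{i\xi\cdot(x-x')}m(\xi)\,d\xi$, where the spectral density $m\ge0$ is even and integrable. The complex Hilbert space $\mathcal H$ of $k$ consists of the functions $f(x)=\int e^{i\xi\cdot x}u(\xi)\,d\xi$ with $\|f\|^2=\int|u|^2/m<\infty$. Their real parts form the real Hilbert space. By Cauchy–Schwarz, $f$ extends holomorphically to the interior of the region where the right side of
$$|f(x+iy)|\le\|f\|\Big(\int e^{-2\xi\cdot y}m(\xi)\,d\xi\Big)^{1/2}\tag{1}$$
is finite. Three families recur.

- **Gaussian kernels**, $k=e^{-|x-x'|^2/2\ell^2}$. For $\ell=1$, (1) reads $|f(z)|\le\|f\|e^{|y|^2}$. Also $e^{-z\cdot z/2}U(z)\in\mathcal H$ whenever $U$ is entire and $|U(z)|\le Ce^{\theta|z|^2/2}$ for some $\theta<1$ (Steinwart et al., 2006).
- **Inverse multiquadric kernels**, $k=(1+|x-x'|^2/\ell^2)^{-\beta}$ with $\beta>0$. Here $m$ is bounded below on compact sets and $-\log m(\xi)\sim\ell|\xi|$ (Wendland, 2005).
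- **Kernels band-limited to $\Omega$.** Here $\Omega$ is compact, with positive volume and a boundary of volume zero. The density $m$ vanishes off $\Omega$ and is bounded below on compact subsets of its interior.

A countable set $\Lambda\subset\mathbb R^D$ *has discrete masses* if, for each $\lambda\in\Lambda$, some $f\in\mathcal H$ equals $1$ at $\lambda$ and $0$ on the rest of $\Lambda$. For an injective embedding $F:S\to\mathbb R^D$, the kernel $k(F(X),F(Y))$ has discrete masses exactly when $F(S)$ does.

## 3 Illustrative example

Take $D=1$ and the Gaussian kernel with $\ell=1$. Embed the $j$th sequence at $x_j=\sqrt{2\pi j/\kappa}$ for $j\ge1$. For every $\kappa>0$, these points have no accumulation point.

If $\kappa<1$, the function $e^{-z^2/2}\sin(\kappa z^2/2)/(z-x_j)$ lies in $\mathcal H$ and vanishes at every embedded point except $x_j$. So the set has discrete masses.

Now let $\kappa>1$, and suppose $f\in\mathcal H$ vanishes at all but finitely many $x_j$. The function $U=e^{z^2/2}f$ satisfies $|U(z)|\le\|f\|e^{|z|^2/2}$. Hence $w\mapsto U(\sqrt{2\pi w/\kappa})$ has exponential type at most $\pi/\kappa<\pi$ in the right half-plane, and it vanishes at all large integers. Carlson's theorem gives $f=0$. No sequence has its indicator in the Hilbert space.

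This contradicts the criterion of Amin et al. (2023). Their proof deduces that certain signed measures converge in distribution from almost everywhere convergence of their Fourier transforms. That step fails when the total variations are unbounded. The example does not contradict their criterion for metrizing distributions.

In higher dimensions, counting alone does not suffice.

**Example 1 (A grid without discrete masses).** Let $D=2$ and $\Lambda=\{(\pm x_i,\pm x_j)\}$, with $\kappa>1$. Apply the argument above on horizontal lines and then on vertical ones. It shows that only $f=0$ vanishes at all but finitely many points of $\Lambda$.

**Example 2 (A crowded set with discrete masses).** Let $F(X)=(|X|,F_0(X))$, with $F_0$ bounded and injective. There are exponentially many points within radius $R$. Given $X$ of length $L$, choose a square integrable band-limited $g$ that equals $1$ at $F_0(X)$ and vanishes at the images of the other sequences of length $L$. Then $f(t,x)=g(x)\sin(\pi(t-L))/(\pi(t-L))$ restricts to the indicator of $X$. It lies in $\mathcal H$ whenever $m$ is bounded below on compact sets.

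Both examples depend on exact alignment of the points. Our theorems show that arbitrarily weak noise reverses both conclusions for the Gaussian kernel. The grid acquires discrete masses if $\kappa<\sqrt{\pi/2}$, and the crowded set loses them.

## 4 Related work

### 4.1 Kernels with discrete masses

Jorgensen and Tian (2015) introduced discrete masses and characterized them through the inverses of finite Gram matrices. Amin et al. (2023) showed that they imply universality, characteristicness and metrization, and established them for position-wise, alignment and spectrum kernels. Vazquez and Bect (2010) and Karvonen and Oates (2026) discuss the collapse of Gaussian process variances for analytic kernels when inputs accumulate. Our inputs escape to infinity, and the issue is how fast they must do so.

### 4.2 Zeros of analytic functions

For functions band-limited to an interval, the threshold is given by Beurling and Malliavin (1967). Seip and Ulanovskii (1997) computed it for random sequences. For the Gaussian kernel on the line, it follows from the theory of entire functions of order two (Levin, 1996). Chistyakov et al. (2001) treat random sets in the Fock space of one variable.

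In several variables, Landau (1967) showed that *stable* sampling requires the Nyquist density. This does not decide uniqueness, which can hold far below that density (Landau, 1964). Special sets that sample stably near the Nyquist density for all compact spectra were constructed by Olevskii and Ulanovskii (2008) and Matei and Meyer (2010). For independent uniform points, the stable sampling bounds of Bass and Gröchenig (2005) use logarithmic oversampling. Grohs and Liehr (2025) prove uniqueness on square-root lattices like that of Example 1. To our knowledge, the sharp thresholds below were not known for $D\ge2$, even for Poisson processes.

Several of our techniques have precedents. Reducing a small-values estimate to rays is due to Brudnyi and Ganzburg (1973). Large interpolation determinants are central to Berman et al. (2011), and multiplying one small function by many polynomials is a standard device of transcendence theory. Alternating between zeros and decay, and building a vanishing function by successive corrections, appear in work on Fourier uniqueness (Ramos and Sousa, 2022; Kulikov et al., 2023).

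## 5 The critical density

In this section we state the main results. Given the values of a Gaussian process on a set $E$, its variance at $x$ is
$$\sup\{|f(x)|^2:\|f\|\le1,\ f=0\text{ on }E\}.$$
So discrete masses mean that every unmeasured point keeps positive variance. The opposite extreme is that distant measurements remove all variance.

**Definition 1 (Rigidity).** $\Lambda$ is *rigid* if the only $f\in\mathcal H$ that vanishes at all but finitely many points of $\Lambda$ is $f=0$.

**Definition 2 (Generic set).** Let $x_1,x_2,\ldots\in\mathbb R^D$ satisfy $|x_j|\to\infty$, with repetitions allowed. A *generic set with centres $x_j$* is a set $\Lambda=\{Z_j\}$ of independent points, where $Z_j$ is uniform on a convex body $K_j$. We require that, for some $A\ge1$,
$$B(x_j,r_j)\subset K_j\subset B(x_j,A),\qquad r_j=A^{-1}(1+|x_j|)^{-A}.$$
We write $N(R)=\#\{j:|x_j|\le R\}$.

**Definition 3 (Relative density).** Fix any $b\in(0,1)$. The upper and lower densities $\overline d$ and $\underline d$ relative to a function $\rho$ are the upper and lower limits, as $|x|\to\infty$, of
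$$\frac{\#\{j:x_j\in B(x,|x|^b)\}}{\rho(x)\,|B(x,|x|^b)|}.$$

Since $b$ may be close to $1$, these densities say nothing about the fine arrangement of the centres.

**Theorem 4 (Gaussian and band-limited kernels have an exact critical density).** *Let $\Lambda\subset\mathbb R^D$ be generic. Suppose that either*

*(a) $k$ is Gaussian with bandwidth $\ell$, and $\rho(x)=\omega_D\big(|x|/2\pi\ell^2\big)^D$; or*

*(b) $k$ is band-limited to $\Omega$, and $\rho(x)=|\Omega|/(2\pi)^D$.*

*If $\overline d<1$, then $\Lambda$ has discrete masses almost surely. If $\underline d>1$, then $\Lambda$ is rigid almost surely.*

For $m$ the indicator of $\Omega$, part (b) says that the exponentials $\{e^{i\lambda\cdot\xi}\}_{\lambda\in\Lambda}$ are minimal in $L^2(\Omega)$ below the Nyquist density and complete above it. The grid of Example 1 has density about $\kappa^2|x^{(1)}x^{(2)}|/\pi^2$ at $(x^{(1)},x^{(2)})$. So $\overline d=2\kappa^2/\pi$ in part (a), which explains the value $\sqrt{\pi/2}$.

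If we ask only for the critical rate of growth, the counting function is enough.

**Theorem 5 (The spectral tail sets the critical growth rate).** *Let $m$ be bounded below on compact sets.*

*(a) If $m(\xi)\ge ce^{-|\xi|^p}$ for some $p<1$, every set whose points are all isolated has discrete masses.*

*(b) Suppose $-\log m(\xi)\sim\ell|\xi|$. A generic set almost surely has discrete masses if $\limsup R^{-1}\log N(R)<\pi D/\ell$. It is almost surely rigid if this upper limit exceeds $\pi D/\ell$.*

*(c) Suppose $-\log m(\xi)=|\xi|^{p+o(1)}$ with $p>1$. A generic set almost surely has discrete masses if $\limsup\log N(R)/\log R<Dp/(p-1)$. It is almost surely rigid if this upper limit exceeds $Dp/(p-1)$.*

**Corollary 6 (Poisson processes).** *In either case of Theorem 4, a Poisson process of intensity $t\rho$ almost surely has discrete masses if $t<1$, and is almost surely rigid if $t>1$.*

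*Proof.* Replace $\rho$ by its infimum or its supremum on each unit lattice cube. This sandwiches the process between two Poisson processes. Conditionally on its counts in the cubes, each of these is generic. Chernoff's bound and Borel–Cantelli give $\underline d=\overline d=t$ for both. Discrete masses pass to subsets, and rigidity passes to supersets. ∎

## 6 Generic points attain the Nyquist rate

We first prove interpolation and sampling theorems on one cube, and then explain how to assemble cubes. The plan is to find one configuration with a large interpolation determinant, and to carry that bound to any perturbed configuration nearby.

### 6.1 Small values of analytic functions

The noise enters the quantitative arguments through the following estimate. It is important that its dependence on the dimension $J$ is polynomial, since we will move all the points at once.

**Lemma 7 (Analytic functions are rarely small).** *Let $Z$ be uniform on a convex body $K\subset B(w,\Delta)\subset\mathbb R^J$ that contains a ball of radius $r$. Suppose $g$ is holomorphic near $\{w+\zeta(z-w):z\in K,\ |\zeta|\le6\}$, and $|g|\le e^H|g(w)|$ on this set. Then for $0<s<1/2$,*
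$$\mathbb P\big(|g(Z)|<s^{CH}|g(w)|\big)\le 2J^2s\Delta/r,$$
*where $C$ is absolute.*

The proof is in Appendix A. We use the lemma when $J$ and $\Delta/r$ are bounded by a power of a large parameter $n$. It then gives
$$|g(Z)|\ge e^{-CH\log n}|g(w)|\tag{2}$$
outside an event whose probability is any prescribed negative power of $n$.

### 6.2 Determinants

Fix $a\in[0,1)$, $\epsilon>0$, $A\ge1$ and a half-open cube $Q\subset\mathbb R^D$. Fix also a real polynomial map $\Phi:\mathbb R^D\to\mathbb R^D$ that is injective modulo $\mathbb Z^D$ on $Q$ and has nonzero Jacobian on $\overline Q$. Constants may depend on these data. For large $n$, we consider the following objects.

- A partition of $Q$ into $\lceil n^a\rceil^D$ congruent cubes $I$, called *cells*.
- A set of frequencies $\Xi\subset\mathbb Z^D\cap B(0,An)$, of size $M\ge n^D/A$.
- Finitely many independent points $Z_j$, uniform on convex bodies $K_j$, with centres $x_j\in Q$ and $B(x_j,n^{-A})\subset K_j\subset B(x_j,An^{-a})$.

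The Nyquist count of a cell is $M|\Phi(I)|$. *With high probability* means with probability $1-O(1/n)$. We put
$$\tau=n^{1-a/(D+1)},\qquad \mathbf e(z)=M^{-1/2}\big(e^{2\pi i\xi\cdot\Phi(z)}\big)_{\xi\in\Xi}.$$
The vector $\mathbf e(x)$ has norm $1$ for real $x$. On bounded sets, $\|\mathbf e(x+iy)\|\le e^{Cn|y|}$.

We begin by constructing a reference configuration. Draw $u_1,\ldots,u_M$ independently and uniformly from the torus $\mathbb R^D/\mathbb Z^D$. Let $E$ be the matrix with entries $M^{-1/2}e^{2\pi i\xi\cdot u_i}$ and columns indexed by $i$. Then $M^{M/2}\det E$ is a nonzero Laurent polynomial with integer coefficients, evaluated at independent uniform points of the unit circle. By Jensen's formula, applied one variable at a time, the mean logarithm of its modulus is nonnegative (Mahler, 1962). So $-\log|\det E|$ has mean at most $\frac M2\log M$.

This variable is nonnegative by Hadamard's inequality. Markov's inequality therefore gives $|\det E|\ge M^{-M}$ with probability at least $1/2$. Moreover $M|\Phi(I)|\ge cn^{D(1-a)}$. By Chernoff's bound, with probability tending to one, every $\Phi(I)$ contains $(1+o(1))M|\Phi(I)|$ of the $u_i$.

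Fix a configuration with both properties. When $u_i\in\Phi(Q)$, let $w_i\in Q$ be its preimage. We call the $w_i$ *reference points*.

**Lemma 8 (Large determinants survive transport).** *Match some reference points to distinct centres in their own cells. Form $E'$ from $E$ by replacing each matched column with the corresponding $\mathbf e(Z_j)$. With high probability,*
$$\log|\det E'|\ge-C\tau^{D+1}\log n.$$

*Proof.* Regard the determinant as an entire function $g$ of all the matched points. Apply Lemma 7, with $K$ the product of their bodies and $w$ the tuple of matched reference points. On the complex set in that lemma, each point has imaginary part $O(n^{-a})$. Hadamard's inequality gives $|g|\le\exp(CMn^{1-a})$ there. Since $|g(w)|\ge M^{-M}$, we may take $H=Cn^{D+1-a}=C\tau^{D+1}$. Now use (2). ∎

### 6.3 Interpolation and sampling

A determinant controls only the product of the singular values. A small amount of slack in the density lets us control each of them.

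**Proposition 9 (Generic points interpolate below the Nyquist rate).** *Suppose each cell contains at most $(1-\epsilon)M|\Phi(I)|$ centres. With high probability, for every $j$ there is a function*
$$T_j(z)=\sum_{\xi\in\Xi}c_\xi e^{2\pi i\xi\cdot\Phi(z)},\qquad\sum_\xi|c_\xi|\le e^{C\tau\log^2n},$$
*with $T_j(Z_j)=1$ and $T_j(Z_i)=0$ for $i\ne j$.*

*Proof.* Match every centre. Each cell keeps at least $cn^{D(1-a)}$ unmatched reference points. Let $V$ be the span of the $\mathbf e(Z_i)$, and let $V_j$ be the span with $\mathbf e(Z_j)$ omitted. Orthogonalizing the unit columns of $E'$, with the matched ones first, gives
$$|\det E'|\le\prod_{w\text{ unmatched}}\operatorname{dist}(\mathbf e(w),V).$$
Every factor is at most $1$. At least $c\tau^D$ unmatched points lie within $C\tau/n$ of $x_j$. So on the event of Lemma 8, one of them satisfies
$$\operatorname{dist}(\mathbf e(w),V_j)\ge\operatorname{dist}(\mathbf e(w),V)\ge e^{-C\tau\log n}.$$

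Let $\mathcal G_j$ be the event that some unmatched $w$ within $C\tau/n$ of $x_j$ has $\operatorname{dist}(\mathbf e(w),V_j)\ge e^{-C\tau\log n}$. It does not depend on $Z_j$. Condition on the other points, and suppose $\mathcal G_j$ holds. Choose a linear functional $\varphi$ of norm $1$ that vanishes on $V_j$ and has $|\varphi(\mathbf e(w))|\ge e^{-C\tau\log n}$.

Apply Lemma 7 to $T=\varphi\circ\mathbf e$ and $K_j$. We have $|T|\le e^{C\tau}$ on the relevant complex set, so $H\le C\tau\log n$. Hence $|T(Z_j)|\ge e^{-C\tau\log^2n}$, except with conditional probability $n^{-D-1}$. Take a union bound over $j$, and set $T_j=T/T(Z_j)$. ∎

For sampling, let $Q$ be parallel to the axes with side $L$, and take $\Phi(z)=z/L$. Then $\Phi(Q)$ is the whole torus.

**Proposition 10 (Generic points sample above the Nyquist rate).** *Suppose each cell contains at least $(1+\epsilon)M|\Phi(I)|$ centres. Let $\Xi_0+\{0,\ldots,\lceil\tau\rceil\}^D\subset\Xi$. With high probability, every $T(x)=\sum_{\xi\in\Xi_0}c_\xi e^{2\pi i\xi\cdot x/L}$ satisfies*
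$$\|T\|_\infty\le e^{C\tau\log n}\max_j|T(Z_j)|.$$

*Proof.* Match every reference point, and assume the conclusion of Lemma 8. Let $\|T\|_\infty=1$ and $\eta=\max_j|T(Z_j)|$. We will turn this one function into many small singular values.

By Bernstein's inequality, $|T|\ge1/2$ on some cube of side $c/n$. Let $P$ have frequencies in $\{0,\ldots,\lceil\tau\rceil\}^D$. Lagrange interpolation on an equally spaced grid in that cube shows that $|P|\ge e^{-C\tau\log n}\|P\|_\infty$ somewhere in it. So the coefficient vector of $TP$ has Euclidean norm at least
$$M^{-1/2}\|TP\|_\infty\ge e^{-C\tau\log n}\|P\|_\infty.$$
The transpose of $E'$ maps this vector to $M^{-1/2}(TP(Z_j))_j$, where $j$ runs over the matched points. The image has norm at most $\eta\|P\|_\infty$.

The products $TP$ form a space of dimension $J\ge\tau^D$. Thus $J$ singular values of $E'$ are at most $\eta e^{C\tau\log n}$. The others are at most $\sqrt M$. Therefore
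$$-C\tau^{D+1}\log n\le J\log\big(\eta e^{C\tau\log n}\big)+\tfrac M2\log M.$$
Since $M\le C\tau^{D+1}$, we get $\log\eta\ge-C\tau\log n$. ∎

When $a>0$ the loss is $e^{o(n)}$. This lets us pass to functions that are only approximately band-limited. Write $\frac12Q$ for the concentric cube of half the side.

**Corollary 11 (Too many zeros force decay).** *Let $a>0$ and $c_0>0$, and let $\Omega$ be compact and nonempty. Suppose each cell contains at least $(|\Omega|+\epsilon)(n/2\pi)^D|I|$ centres. There is $c>0$ such that the following holds with high probability. If $x_0\in\frac12Q$, and a continuous function $g$ vanishes at every $Z_j$ and satisfies*
$$|g(x)|\le e^{-c_0n|x-x_0|^2},\qquad|\hat g(\xi)|\le e^{-c_0n\operatorname{dist}(\xi/n,\Omega)^2},$$
*then $|g(x_0)|\le e^{-cn}$.*

*Proof.* Let $\Omega_\delta$ be the $\delta$-neighbourhood of $\Omega$, and choose $\delta$ with $|\Omega_{3\delta}|<|\Omega|+\epsilon/2$. Let $\Xi_0$ and $\Xi$ consist of the $\nu\in\mathbb Z^D$ with $2\pi\nu/(Ln)$ in $\Omega_\delta$ and in $\Omega_{2\delta}$, respectively. For large $n$ we have $cn^D\le M\le(Ln/2\pi)^D|\Omega_{3\delta}|$. Since $\tau=o(n)$, Proposition 10 applies.

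The periodization $\sum_\nu g(x+L\nu)$ has Fourier coefficients $L^{-D}\hat g(2\pi\nu/L)$. Let $T$ be its partial Fourier sum over $\Xi_0$. The two decay assumptions give $|T-g|\le e^{-cn}$ within distance $L/8$ of $Q$. This region contains $x_0$ and all the $Z_j$. Hence $\|T\|_\infty\le e^{-cn+o(n)}$, and the claim follows. ∎

### 6.4 From cubes to the whole space

Most of our proofs use the same *dyadic scheme*. Cover $\{1\le|x|\le2\}$ by finitely many cubes $\frac12Q$, with $0\notin\overline Q$. For $R=2,4,8,\ldots$, apply the local results to the points $Z_j/R$ whose centres lie in $RQ$. Here $n\ge R$ is a fixed power of $R$, and $a$ is chosen with $n^a\le R$. The failure probabilities are summable. So almost surely the local conclusions hold for every $Q$ and all large $R$.

Assign each distant $\lambda=Z_j$ to a pair $(R,Q)$ with $R\le|x_j|\le2R$ and $x_j/R\in\frac12Q$. Every point of $\Lambda$ within $cR$ of $\lambda$ then has its centre in $RQ$.

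When using Definition 3, we take $a>0$ so small that $Rn^{-a}\ge R^{b'}$ for some $b'>b$. Then, for any $d_-<\underline d$ and $d_+>\overline d$, all cells at large $R$ satisfy
$$d_-\int_{RI}\rho\ \le\ \#\{j:x_j\in RI\}\ \le\ d_+\int_{RI}\rho.\tag{3}$$
To see this, integrate the count in $B(x,|x|^b)$ over $x$ in the cube $RI$, shrunk or enlarged by $CR^b$. This changes the volume of the cube by a factor $1+o(1)$. Both $|x|^b$ and $\rho(x)$ are constant on it up to the same factor.

Two more lemmas turn local interpolation into discrete masses.

**Lemma 12 (Approximate indicators can be corrected).** *Let $\mathcal E$ be a Banach space of functions with continuous point evaluations, and let $\Lambda'$ be a nonempty countable set. Suppose that for each $\lambda\in\Lambda'$ we have $G_\lambda\in\mathcal E$ and $v_\lambda>0$ with*
$$G_\lambda(\lambda)=1,\qquad\|G_\lambda\|\le v_\lambda,\qquad\sum_{\lambda'\in\Lambda'\setminus\{\lambda\}}v_{\lambda'}|G_\lambda(\lambda')|\le v_\lambda/2.$$
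*Then some nonzero $U\in\mathcal E$ vanishes at all but one point of $\Lambda'$.*

*Proof.* Consider the map sending $(c_\lambda)$ to the values of $\sum c_\lambda G_\lambda$ on $\Lambda'$. In the norm $\sum v_\lambda|c_\lambda|$, it is within $1/2$ of the identity, so it is invertible. Take the preimage of the indicator of one point. ∎

**Lemma 13 (One vanishing function gives all the masses).** *Suppose $\mathcal H$ consists of real analytic functions and $\Lambda$ is generic. Almost surely, if some nonzero $f\in\mathcal H$ vanishes on $\Lambda$, then $\Lambda$ has discrete masses.*

*Proof.* Let $W_j\subset\mathcal H$ be the space of functions vanishing at all $Z_i$ with $i\ne j$. It is independent of $Z_j$. If $W_j\ne0$, its common zero set has volume zero, and so almost surely misses $Z_j$. A nonzero function vanishing on $\Lambda$ belongs to every $W_j$. ∎

## 7 Gaussian kernels

In this section we prove Theorem 4(a). By rescaling, we may take $\ell=1$. Intuitively, functions in $\mathcal H$ can oscillate near $x$ with any frequency in the ball of radius $|x|$, and no faster. The critical density is the Nyquist density of this ball.

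### 7.1 Rigidity above the critical density

The next lemma makes the frequency bound precise. The bound is the same however fast the function is already known to decay.

**Lemma 14 (The local frequency is at most $|x|$).** *Let $f\in\mathcal H$ and $\alpha\ge0$. If $U(z)=e^{\alpha z\cdot z}f(z)$ is bounded on $\mathbb R^D$, then*
$$|U(x+iy)|\le C_U\exp\big(|x||y|+|y|^2\big).$$

*Proof.* By (1), $|U|\le\|f\|\exp(|y|^2+\alpha|x|^2-\alpha|y|^2)$. This settles the case $|y|\ge|x|$.

For $0<|y|<|x|$, write $x=r\cos\theta\,e$ and $y=r\sin\theta\,e'$, with unit vectors $e,e'$ and $0<\theta<\pi/4$. The vectors $v=r(e+e')/2$ and $w=r(e-e')/2$ are orthogonal. Consider the complex hyperbola
$$z(\zeta)=\zeta v+\zeta^{-1}w,$$
which passes through $x+iy$ at $\zeta=e^{i\theta}$. Write $\zeta=te^{i\phi}$ with $0\le\phi\le\pi/4$, and put $\sigma^2=t^2|v|^2+t^{-2}|w|^2$. Then $|\operatorname{Re}z|=\sigma\cos\phi$ and $|\operatorname{Im}z|=\sigma\sin\phi$. Therefore
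$$|\operatorname{Re}z|\,|\operatorname{Im}z|=\tfrac12\operatorname{Im}\big(\zeta^2|v|^2-\zeta^{-2}|w|^2\big),$$
which is harmonic in $\zeta$.

So $\log|U(z(\zeta))|-|\operatorname{Re}z||\operatorname{Im}z|$ is subharmonic in the sector. It is at most $\log\sup_{\mathbb R^D}|U|$ on $\phi=0$, and at most $\log\|f\|$ on $\phi=\pi/4$. It is bounded above by $C(t^2+t^{-2})$, while the sector admits any order below $4$. The Phragmén–Lindelöf principle, in the variable $\log\zeta$, extends the boundary bound to the interior. ∎

*Proof of rigidity in Theorem 4(a).* Choose $1<d_-<\underline d$ and $\delta>0$ with $d_-(1-\delta)^D>(1+\delta)^D$. Use the dyadic scheme with $n=R^2$ and cubes of diameter at most $\delta$. Let $Q$ have centre $s$, where $1\le|s|\le2$. By (3), each cell contains at least
$$d_-\,\omega_D(|s|-\delta)^D(n/2\pi)^D|I|$$
centres. So Corollary 11 applies, with $\Omega$ the closed ball of radius $|s|+\delta$ and $c_0=1/10$. Fix an outcome on which its conclusion holds for every $Q$ and all large $R$, with a common constant $c$.

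Let $f\in\mathcal H$ vanish at all but finitely many points. Suppose $U=e^{\alpha z\cdot z}f$ is bounded on $\mathbb R^D$, which is true for $\alpha=0$. For $x_0\in\frac12Q$, put
$$g(z)=C_U^{-1}\,U(Rz)\,e^{-n(z-x_0)\cdot(z-x_0)}.$$
Lemma 14 and the inequality $|x|\le|x_0|+|x-x_0|$ give
$$\log|g(x+iy)|\le n\big(|x_0||y|+\tfrac52|y|^2-\tfrac12|x-x_0|^2\big).$$
Shift the contour of the Fourier integral to $y=-t\xi/|\xi|$, where $t=(|\xi|/n-|x_0|)_+/5$. For large $n$, this gives
$$|\hat g(\xi)|\le\exp\big(-\tfrac n{10}(|\xi|/n-|x_0|)_+^2\big).$$
Corollary 11 now shows that $|U(Rx_0)|\le C_Ue^{-cR^2}$ for all large $R$. Hence $e^{(\alpha+c/4)z\cdot z}f$ is bounded on $\mathbb R^D$.

The gain $c/4$ does not depend on $\alpha$. By induction, $f$ decays faster than every Gaussian on $\mathbb R^D$.

Suppose $f(x)\ne0$ at some real $x$, and let $e$ be a real unit vector. Apply Cartan's estimate (Appendix A) to $\zeta\mapsto f(x+\zeta Re)$, with $H=CR^2$. It gives $|f(x+tRe)|\ge e^{-CR^2}$ for some $t\in[1/2,1]$, for all large $R$. This contradicts the decay, so $f=0$. ∎

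### 7.2 Discrete masses below the critical density

Plane waves $e^{i\xi\cdot z}$ grow too quickly off $\mathbb R^D$ to reach the critical density. We use waves with quadratic phase instead. For $s\ne0$ and $e=s/|s|$, define
$$\Phi_s(z)=(e\cdot z)\,z-\tfrac12(z\cdot z)\,e.$$
Its derivative at $s$ is $|s|$ times the identity. Its imaginary part is $(e\cdot x)y+(e\cdot y)x-(x\cdot y)e$. Expanding the square gives
$$|\operatorname{Im}\Phi_s(x+iy)|^2=|x|^2|y|^2-\det\operatorname{Gram}(e,x,y)\le|x|^2|y|^2.\tag{4}$$

*Proof of discrete masses in Theorem 4(a).* Choose $\overline d<d_+<\kappa^D<1$. Around each $s$ with $1\le|s|\le2$, take a small cube $Q$ with two properties. First, $\Phi_s$ is injective modulo $\mathbb Z^D$ on $Q$. Second, $\kappa^D|\det\Phi_s'(x)|>d_+|x|^D$ on $\overline Q$. By compactness, finitely many of these cubes serve for the dyadic scheme.

Take $n=R^2$ and $\Xi=\mathbb Z^D\cap B(0,\kappa n/2\pi)$, so that $M\sim\omega_D(\kappa n/2\pi)^D$. By (3), a cell contains at most $d_+\omega_D(n/2\pi)^D\int_I|x|^Ddx$ centres. This is at most $(1-\epsilon)M|\Phi_s(I)|$ for a fixed $\epsilon>0$. So Proposition 9 applies.

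Return to the original scale, using $\Phi_s(z/R)=\Phi_s(z)/n$ and (4). For each distant $\lambda\in\Lambda$ we obtain an entire function $T_\lambda$. It equals $1$ at $\lambda$, vanishes at the other points within $cR$ of $\lambda$, and satisfies
$$|T_\lambda(x+iy)|\le\exp\big(o(R^2)+\kappa|x||y|\big).$$
Put $\beta=(1-\kappa)/8$ and $\theta=\kappa+4\beta<1$. Let $G_\lambda(z)=T_\lambda(z)e^{-\beta(z-\lambda)\cdot(z-\lambda)}$. Since $|x||y|\le|z|^2/2$,
$$\log|G_\lambda(z)|-\tfrac\theta2|z|^2\le o(R^2)-\beta|x|^2-\beta|x-\lambda|^2\le o(R^2)-\tfrac\beta2|\lambda|^2<0.$$
Since $N$ grows at most polynomially, we also have
$$\sum_{\lambda'\ne\lambda}|G_\lambda(\lambda')|\le e^{o(R^2)}\sum_{|\lambda'-\lambda|\ge cR}e^{-\beta|\lambda'-\lambda|^2}\longrightarrow0.$$

Apply Lemma 12 with $v_\lambda=1$, in the space of entire functions with norm $\sup|U|e^{-\theta|z|^2/2}$. It gives a nonzero $U$ that vanishes at all but finitely many points of $\Lambda$. Let $P$ be a nonzero polynomial vanishing at the remaining points. Then $e^{-z\cdot z/2}PU$ lies in $\mathcal H$ and vanishes on $\Lambda$. Lemma 13 completes the proof. ∎

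## 8 Band-limited kernels

We now prove Theorem 4(b), using the dyadic scheme with $n=R$. We need one classical fact (Ingham, 1934). For each $\theta<1$ and $\delta>0$, there is a function $\phi$ with
$$\phi(0)=1,\qquad\operatorname{supp}\hat\phi\subset B(0,\delta),\qquad|\phi(x)|\le Ce^{-|x|^\theta}.\tag{5}$$

*Proof of rigidity.* By (3), Corollary 11 applies with the given $\Omega$ and $c_0=1/4$. Let $f=\int_\Omega e^{i\xi\cdot x}u(\xi)\,d\xi$ vanish at all but finitely many points, and normalize so that $\|u\|_1\le1$. The function $g(x)=f(Rx)e^{-n|x-x_0|^2}$ satisfies both decay conditions of the corollary. So $|f(Rx_0)|\le e^{-cR}$ for large $R$, and $f$ decays exponentially. Its Fourier transform is then real analytic and compactly supported, hence zero. ∎

*Proof of discrete masses.* Choose $\overline d<d_+<1$. Choose a finite union $\Omega'$ of closed cubes in the interior of $\Omega$, with $|\Omega'|>d_+|\Omega|$. Use cubes $Q$ of side less than $1$, the identity map for $\Phi$, and $\Xi=\mathbb Z^D\cap(n/2\pi)\Omega'$. By (3), Proposition 9 applies.

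On the original scale, we obtain for each distant $\lambda$ an exponential sum $T_\lambda$ with frequencies in $\Omega'$. It equals $1$ at $\lambda$ and vanishes at the other points within $cR$. It is bounded on $\mathbb R^D$ by $\exp(R^{\theta_0})$, for a fixed $\theta_0<1$.

Take $\theta_0<\theta_1<\theta<1$. Take $\phi$ as in (5), with $\delta$ so small that the closed $2\delta$-neighbourhood of $\Omega'$ lies in the interior of $\Omega$. Set
$$G_\lambda=T_\lambda\,\phi(\cdot-\lambda),\qquad v_\lambda=\exp(|\lambda|^{\theta_1}).$$
Then $\|G_\lambda\|_{L^2}\le v_\lambda$ for distant $\lambda$. If $\lambda'\ne\lambda$ and $G_\lambda(\lambda')\ne0$, then $|\lambda'-\lambda|\ge c(R+|\lambda'|)$. So
$$v_{\lambda'}|G_\lambda(\lambda')|\le\exp\big(-c(R+|\lambda'|)^\theta\big),$$
and the sum over $\lambda'$ tends to zero.

Lemma 12 gives a nonzero square integrable $U$ that vanishes at all but finitely many points. Its spectrum lies within $\delta$ of $\Omega'$. Multiply it by finitely many sine waves, of total frequency less than $\delta$, that vanish at the remaining points. The product is a nonzero element of $\mathcal H$, and Lemma 13 applies. ∎

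## 9 Inverse multiquadric and other kernels

In this section we prove Theorem 5. For part (a), take $\theta\in(\max(p,0),1)$ in (5) and exchange the roles of $\phi$ and $\hat\phi$. This gives nonzero members of $\mathcal H$ with arbitrarily small support. Their translates and multiples give the indicator of each isolated point.

For the other parts we need a rigidity estimate that assumes nothing about how the centres are spread.

**Lemma 15 (Crowded generic zeros force decay).** *Let $\mathcal H$ be a Hilbert space of holomorphic functions on $\{z\in\mathbb C^D:|z|<20\}$, with $|f|\le e^{n_0}\|f\|$ there. Take $n^D+1$ independent points, each uniform on a convex body that lies in the real unit ball $B$ and contains a ball of radius $n^{-A}$. With high probability, every $f\in\mathcal H$ vanishing at these points satisfies*
$$\sup_B|f|\le\|f\|\exp(n_0-cn/\log n),$$
*where $c$ depends only on $A$ and $D$.*

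*Proof.* Rescale the norm so that $n_0=0$. Let $e^{-H_j}$ be the supremum of $|f(w)|$ over $w\in B$ and over $f$ with $\|f\|\le1$ that vanish at all $Z_i$, $i\ne j$. It suffices to show that some $H_j\ge cn/\log n$. We may assume that every $H_j$ is finite.

Condition on the other points, and choose $f_j$ and $w$ attaining half this supremum. Lemma 7 and a union bound show that, with high probability,
$$|f_j(Z_j)|\ge\exp\big(-C(H_j+1)\log n\big)\quad\text{for all }j.$$

The polynomials of degree less than $n$ form a space of dimension at most $n^D$. So some nonzero combination $\sum c_i\delta_{Z_i}$ annihilates them. Normalize it so that $c_j=\max_i|c_i|=1$ for some $j$. By Cauchy's estimate, $f_j$ is within $2^{-n}$ of its Taylor polynomial on $B$. Thus
$$|f_j(Z_j)|=\Big|\sum_ic_if_j(Z_i)\Big|\le(n^D+1)2^{-n}.$$
Comparing the two bounds proves the lemma. ∎

*Proof of rigidity in Theorem 5(b).* Choose $h<\ell/2$ and $\pi/2h<b_1<b_2$ with $Db_2<\limsup R^{-1}\log N(R)$. By (1), members of $\mathcal H$ are holomorphic and bounded by $C\|f\|$ on the tube $|y|\le h$.

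Let $\delta=h/20$, and cover $\mathbb R^D$ by a lattice of balls of radius $\delta/2$. Infinitely many of these balls, with centres $s_i$ and $R_i=|s_i|\ge i$, contain at least $e^{Db_2R_i}$ of the $x_j$. Each corresponding $Z_j$ lands in $B(x_j,r_j)$ with probability at least $R_i^{-C}$. Put $n=\lceil e^{b_1R_i}\rceil$. By Chernoff's bound, more than $n^D$ of them do so with high probability.

Condition on which ones do, and apply Lemma 15 to $B(s_i,\delta)$. By Borel–Cantelli, the following holds almost surely. Every $f$ that vanishes at all but finitely many points satisfies, for large $i$,
$$|f|\le C\|f\|\exp(-ce^{b_1R_i}/R_i)\quad\text{on }B(s_i,\delta).$$

Fix a real $x$, and restrict $f$ to the complex line through $x$ and $s_i$. We get a bounded function on a strip of width $2h$, which is this small on a segment of length $2\delta$. The harmonic measure of the segment at distance $t$ along the midline is at least $ce^{-\pi t/2h}$, as holds for any positive harmonic function on a half-strip. The two-constants theorem gives
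$$\log|f(x)|\le C-c\,e^{(b_1-\pi/2h)R_i}/R_i\longrightarrow-\infty.$$
So $f=0$. ∎

*Proof of discrete masses in Theorem 5(b).* Choose $0<b_1<b_2<b_3<\pi/\ell$ with $Db_1>\limsup R^{-1}\log N(R)$. Choose $h>\ell/2$ with $b_3h<\pi/2$. The function
$$\phi(z)=\exp\big(-\cosh(b_3\sqrt{z\cdot z})\big)$$
is entire. If $\sqrt{z\cdot z}=u+iv$, then $|v|\le|y|$ and $|u|\ge|x|-|y|$. Hence $|\phi(z)|\le\exp(-ce^{b_3|x|})$ on the tube $|y|\le h$.

For each $\nu\in\mathbb Z^D$, take a cube about $\nu$ of a fixed large side $L$, and set $n=e^{b_1|\nu|}$. The cube contains $o(n^D)$ centres. Translate it to the origin and apply Proposition 9, with $a=0$, $\Phi(z)=z/L$ and $\Xi=\mathbb Z^D\cap B(0,n)$. The failure probabilities are summable over $\nu$.

So almost surely each distant $\lambda$, with nearest lattice point $\nu$, has an entire function $T_\lambda$ as follows. It equals $1$ at $\lambda$, vanishes at the other points within distance $1$, and is bounded by $e^{Cn\log^2n}$ on the tube. Put
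$$n'=e^{b_2|\nu|},\qquad G_\lambda(z)=T_\lambda(z)\,e^{-n'(z-\lambda)\cdot(z-\lambda)}.$$
On the tube,
$$\log|G_\lambda\phi|+2|x|\le(h^2+1)n'-n'|x-\lambda|^2-ce^{b_3|x|}+2|x|.$$
For distant $\lambda$ the right side is negative. The second term ensures this when $|x-\lambda|^2\ge h^2+2$, and the third term ensures it otherwise. Also $\sum_{\lambda'\ne\lambda}|G_\lambda(\lambda')|\to0$, because $N$ grows at most exponentially.

Apply Lemma 12 with $v_\lambda=1$, in the space of holomorphic functions on $|y|<h$ with norm $\sup|U\phi|e^{2|x|}$. Multiply the resulting $U$ by $\phi$ and by a polynomial that vanishes at the remaining points. We obtain a nonzero $f$ vanishing on $\Lambda$, with $|f|\le Ce^{-|x|}$ on the tube. A contour shift gives $|\hat f(\xi)|\le Ce^{-h'|\xi|}$ for some $h'>\ell/2$. So $f\in\mathcal H$, and Lemma 13 applies. ∎

Part (c) follows the same plan. Its proof is in Appendix B.

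## 10 Embeddings of sequence space

Amin et al. (2023) suggest rescaling a representation by $|\mathcal B|^{\gamma|X|/D}$ with $\gamma>1$, so that each sequence has enough room. Theorem 5 says how much room is needed.

**Corollary 16 (How fast an embedding must grow).** *Let $F_0:S\to\mathbb R^D$ be any map, and let $\eta,\gamma>0$. Set $F(X)=F_0(X)+\eta W_X$, with the $W_X$ independent and uniform on the unit ball. The following statements hold almost surely.*

*(a) Let $k$ be Gaussian, and suppose $|F_0(X)|=|\mathcal B|^{(\gamma+o(1))|X|/D}$. Then $F(S)$ has discrete masses if $\gamma>1/2$, and is rigid if $\gamma<1/2$.*

*(b) Let $k$ be inverse multiquadric, and suppose $|F_0(X)|\sim\gamma|X|$. Then $F(S)$ has discrete masses if $\gamma>\ell\log|\mathcal B|/(\pi D)$, and is rigid if $\gamma<\ell\log|\mathcal B|/(\pi D)$.*

*Proof.* There are $|\mathcal B|^L$ sequences of length $L$. So $N(R)=R^{D/\gamma+o(1)}$ in (a), and $\log N(R)\sim R\log|\mathcal B|/\gamma$ in (b). Apply Theorem 5(c) with $p=2$, and Theorem 5(b). ∎

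Thus the Gaussian kernel needs exponential growth, at about half the suggested rate. The inverse multiquadric kernel needs only linear growth. Neither statement depends on the directions in which the network places the sequences.

Many networks end in a normalization or a bounded nonlinearity. Such embeddings fail even without noise.

**Proposition 17 (Bounded embeddings have finitely many masses).** *Suppose $\mathcal H$ consists of real analytic functions and $F(S)$ is bounded. Then only finitely many sequences have their indicator in the Hilbert space of the embedding kernel.*

*Proof.* Otherwise there are points $\lambda_j$ in a compact cube and functions $f_i\in\mathcal H$ with $f_i(\lambda_j)=\mathbb 1(i=j)$. The ring of germs of analytic functions on a compact cube is Noetherian (Frisch, 1967). So for some $n$ we have $f_{n+1}=\sum_{i\le n}g_if_i$ on the cube, with analytic $g_i$. Evaluating at $\lambda_{n+1}$ gives $1=0$. ∎

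## 11 Discussion

We have answered the question of Jorgensen and Tian for generic sets and the standard translation invariant kernels, away from the critical case. An analytic kernel can keep only a limited number of points distinct, and that number can be computed in every dimension.

For practice, there are three ways to secure discrete masses from an injective representation. One can pair isolated points with a Matérn kernel. One can append the exact sequence length as a coordinate, as in Example 2. Or one can rescale a noisy representation at the rate of Corollary 16.

Several questions remain. Theorem 4 says nothing when $\underline d\le1\le\overline d$. This covers the critical case, and also sets that are dense in some directions and sparse in others. We determine the constant only for Gaussian and band-limited kernels, and for the other analytic kernels only the exponent. Finally, our results are asymptotic, with constants that depend on $D$. They do not say how quickly the variance collapses on a data set of realistic size.

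## Appendix A. Small values of analytic functions

We use Cartan's estimate in the following form (Levin, 1996, Lecture 11). Suppose $g$ is holomorphic on $|\zeta|\le6$ and $|g|\le e^H|g(0)|$ there. Then for $0<s<1/2$, the set
$$\{t\in[0,1]:|g(t)|<s^{CH}|g(0)|\}$$
has length at most $s$, where $C$ is absolute.

*Proof of Lemma 7.* Let $E\subset K$ be the set where $|g|<s^{CH}|g(w)|$. Let $K'$ be the convex hull of $K$ and $w$. For a unit vector $u$, let $\beta(u)$ be the length of the part of the ray from $w$ in direction $u$ that lies in $K'$. If $\beta(u)>0$, its far endpoint lies in $K$. By Cartan's estimate, $E$ meets the ray in length at most $s\beta(u)$. Polar coordinates give
$$|E|\le s\int\beta(u)^J\,du=sJ|K'|.$$

Let $z_0$ be the centre of a ball of radius $r$ in $K$. Then $K'\subset K+[0,w-z_0]$. Hence $|K'|\le|K|+\Delta\,\mathrm{vol}_{J-1}(K_0)$, where $K_0$ is the projection of $K$ along $w-z_0$. The length of the chord of $K$ above a point of $K_0$ is a concave function, with maximum at least $2r$. Comparison with a cone gives $|K|\ge2r\,\mathrm{vol}_{J-1}(K_0)/J$. Since $\Delta\ge r$, we get $|K'|\le2J(\Delta/r)|K|$, and the lemma follows. ∎

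## Appendix B. Kernels of finite order

Here we prove Theorem 5(c). Put $q=p/(p-1)$. By (1), members of $\mathcal H$ are entire, and $|f(z)|\le\|f\|\exp(R^{q+o(1)})$ on $|z|\le CR$.

*Rigidity.* There are $\epsilon>0$ and radii $R_i\ge2^i$ such that more than $R_i^{D(q+\epsilon)}$ centres satisfy $i<|x_j|\le R_i$. Apply Lemma 15 to $B(0,2R_i)$, with $n=\lfloor R_i^{q+\epsilon}\rfloor$ and $n_0=R_i^{q+o(1)}$. By Borel–Cantelli, almost surely every $f$ that vanishes at all but finitely many points satisfies $\sup_{B(0,2R_i)}|f|\to0$. So $f=0$.

*Discrete masses.* Choose $1<q_1<q_2<q_3<q_4<q$ with $N(R)=o(R^{Dq_1})$. Use the dyadic scheme with cubes of side less than $1$, $a=0$, $n=R^{q_1}$, the identity map for $\Phi$, and $\Xi=\mathbb Z^D\cap B(0,n)$. Proposition 9 gives functions $T_\lambda$ that equal $1$ at $\lambda$, vanish at the other points within $cR$, and satisfy
$$|T_\lambda(x+iy)|\le\exp\big(Cn\log^2n+2\pi n|y|/R\big).$$
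Let $\psi(z)=\prod_i\sin(z_i)/z_i$ and $n'=\lceil R^{q_2}\rceil$. Set
$$G_\lambda(z)=T_\lambda(z)\,\psi\big((z-\lambda)/R\big)^{n'}.$$

We have $|\psi|<1$ at nonzero real points, and $1/2\le|\lambda|/R\le3$. By compactness, there is $c_1>0$ such that $|\psi((z-\lambda)/R)|\le1-c_1$ for complex $|z|\le c_1R$. So $|G_\lambda|\le1$ there, for large $R$. For $|z|\ge c_1R$, the bound $|\psi(z)|\le e^{\sqrt D|y|}$ gives
$$\log|G_\lambda(z)|\le CR^{q_2}(1+|z|/R)\le|z|^{q_3}.$$
For real $u$ with $|u|\ge c$, we have $|\psi(u)|\le(1+|u|)^{-c'}$. Since $N$ grows at most polynomially, it follows that $\sum_{\lambda'\ne\lambda}|G_\lambda(\lambda')|\to0$.

Apply Lemma 12 with $v_\lambda=1$, in the space of entire functions with norm $\sup|U|\exp(-|z|^{q_3})$. Multiply the resulting $U$ by a polynomial, so that it vanishes on all of $\Lambda$.

Because $q_4>1$, there is a nonzero entire $\phi$ with
$$|\phi(x+iy)|\le C\exp(-c|x|^{q_4}+C|y|^{q_4})$$
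(Gelfand and Shilov, 1968, Chapter IV). The product $f=U\phi$ obeys a bound of the same form. A contour shift gives $|\hat f(\xi)|\le C\exp(-c|\xi|^{q_4/(q_4-1)})$. Since $q_4/(q_4-1)>p$, we have $f\in\mathcal H$. Lemma 13 completes the proof. ∎
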